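# Euclidean Certificates for Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Every prefixed point of the bisimulation operator of a finite Markov decision process (MDP) bounds the bisimulation metric from above, and so certifies that certain states may be aggregated. The total variation metric of Ferns, Panangaden and Precup comes from a certificate that takes only the values 0 and 1. We determine how much can be gained, in the worst case, from certificates that are Euclidean, $\ell_1$ or of negative type, in any dimension. Suppose there are $n$ states and the horizon $1/(1-\gamma)$ is at least $\sqrt n$. Then the true distance below which a certified distance of at most $\varepsilon\le 1/2$ can always be achieved is
$$\exp\big(-\Theta\big(\sqrt{n\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big)\big).$$
The lower bound comes from an explicit layered MDP, and the upper bound from a new theorem on concave transforms of finite metrics. For shorter horizons we determine the exponent up to a factor $O(\ln\ln n)$.

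## 1 Introduction

A distance on the states of an MDP is useful for planning when nearby states can be merged at little cost in value. Ferns, Panangaden and Precup (2004) constructed two distances of this kind. The first, $d_{fix}$, is the least fixed point of an operator $F$ built from the Kantorovich metric. It is accurate but expensive. The second, $d_\sim$, is obtained by applying $F$ once to the indicator of non-bisimilarity. It is cheap, but in their experiments it passes abruptly from merging nothing to merging everything.

The second construction is sound because the indicator satisfies $F(e)\le e$. Any semimetric $e$ with this property, which we call a *certificate*, could take its place. It is natural to look for a finer certificate that still has a simple geometry. Tree metrics keep a closed formula for the Kantorovich distance. Euclidean metrics include the distances induced by diffusion kernels (Kondor & Lafferty, 2002), a connection raised at the end of the original paper.

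Later work has made such geometries standard. Gelada et al. (2019) bound the bisimulation metric by the distance in a latent space where rewards and transitions are Lipschitz, and their bound is a certificate. Zhang et al. (2021) train an $\ell_1$ distance to satisfy a bisimulation recursion. Castro et al. (2023) obtain a Hilbert space geometry for a different behavioral distance, which need not dominate differences in value.

Embedding theory suggests that little should be lost, since every $n$-point metric is within a factor $O(\log n)$ of a Euclidean one (Bourgain, 1985). However, an embedding need not preserve the inequality $F(e)\le e$. The closest earlier result that does preserve it is due to Deza and Maehara (1990), who showed that $d^{0.72/n}$ is Euclidean for every $n$-point metric $d$. This yields a Euclidean certificate that is at most $1/2$ on pairs whose true distance is below $\exp(-O(n))$. The only earlier lower bounds we know of are the logarithmic ones for ordinary embeddings (Linial et al., 1995).

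In this paper we show that, for horizons of at least $\sqrt n$, the correct threshold is $\exp(-\Theta(\sqrt n))$. In one direction, we construct long-horizon MDPs on which every certificate of negative type is at least $0.99$ times the indicator, although $d_{fix}$ permits extensive aggregation. On these MDPs, no Euclidean, $\ell_1$, tree or kernel certificate improves on $d_\sim$ by more than one percent. For every discount factor, the same construction forces an overestimate by a factor exponential in $n$. In the other direction, we show that a concave transform adapted to the metric does quadratically better, in the exponent, than the power of Deza and Maehara.

Section 2 recalls the necessary background, and section 3 defines the problem and states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives a numerical example, and section 7 lists open questions. Two geometric lemmas are proved in the appendices.

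## 2 Background

A finite MDP has states $S$, actions $A$, rewards $r_s^a\in[0,1]$, transition distributions $P_s^a$ and a discount factor $\gamma\in(0,1)$. We call $H=1/(1-\gamma)$ the *horizon*. A *semimetric* satisfies the metric axioms, except that distinct points may be at distance zero.

For a semimetric $e$, the Kantorovich distance $T_K(e)(P,Q)$ is the least expected value of $e$ over all couplings of $P$ and $Q$. Define
$$F(e)(s,t)=\max_{a\in A}\Big((1-\gamma)|r_s^a-r_t^a|+\gamma\,T_K(e)(P_s^a,P_t^a)\Big).$$
These are the weights used in the experiments of Ferns et al. (2004). Other positive weights $c_R,c_T$ only rescale the distances, with $c_T$ in the role of $\gamma$.

**Theorem 2.1 (Ferns et al., 2004).** *The operator $F$ is monotone, and its iterates from $0$ converge to its least fixed point $d_{fix}\le1$. Two states are at distance zero under $d_{fix}$ exactly when they are bisimilar. The optimal value function satisfies $(1-\gamma)|V^*(s)-V^*(t)|\le d_{fix}(s,t)$.*

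**Definition 2.2.** A semimetric $e$ is *Euclidean* if $e(s,t)=\|\phi(s)-\phi(t)\|_2$ for a map $\phi$ into a Euclidean space of some dimension. It is of *negative type* if
$$\sum_{s,t}c_sc_t\,e(s,t)\le0\qquad\text{whenever }\sum_sc_s=0. \tag{1}$$

Finite Euclidean semimetrics and tree metrics embed isometrically in $\ell_1$, and every $\ell_1$ semimetric is of negative type (Deza & Laurent, 1997). The distance induced by a positive semidefinite kernel is Euclidean.

## 3 Certificates

A *certificate* is a semimetric $e$ on $S$ with $F(e)\le e$. We do not require $e\le1$. Monotonicity gives
$$d_{fix}\le F(e)\le e,$$
so the value bounds for $d_{fix}$ also hold for $e$ and $F(e)$.

The indicator $\mathbb I_{\not\sim}$ of non-bisimilarity is a certificate, and $d_\sim=F(\mathbb I_{\not\sim})$. This certificate is Euclidean, since it places the bisimulation classes at the vertices of a regular simplex.

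For a second example, embed $S$ in a normed space so that rewards are $\Lambda_r$-Lipschitz and transitions are $\Lambda_P$-Lipschitz in Kantorovich distance, with $\gamma\Lambda_P<1$. Substitution shows that the norm distance, multiplied by $(1-\gamma)\Lambda_r/(1-\gamma\Lambda_P)$, is a certificate. This is the bound of Gelada et al. (2019).

We measure a class of certificates by how close two states must be before the class is sure to recognize them as close.

**Definition 3.1.** The *resolution* $\delta_{\mathcal C}(n,\gamma,\varepsilon)$ of a class $\mathcal C$ of semimetrics is the supremum of the $\delta\in[0,1]$ with the following property. Every MDP with at most $n$ states, any finite number of actions and discount $\gamma$ has a certificate $e\in\mathcal C$ such that, for all $s,t$,
$$d_{fix}(s,t)\le\delta\ \Longrightarrow\ e(s,t)\le\varepsilon .$$

The class of all semimetrics has resolution $\varepsilon$. Our main result is the following.

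**Theorem 3.2.** *Let $\mathcal C$ contain all Euclidean semimetrics and only semimetrics of negative type. Let $n\ge3$, $\gamma\in(0,1)$, $\varepsilon\in(0,1/2]$ and $\lambda=\ln(1/\varepsilon)$. Then, for an absolute constant $C$,*
$$\max\Big\{\lambda,\ \tfrac1{16}\min\big(\sqrt{n\lambda},\,H\lambda\big)\Big\}\ \le\ \ln\frac1{\delta_{\mathcal C}(n,\gamma,\varepsilon)}\ \le\ C\min\Big\{\sqrt{n\lambda}+\lambda,\ H\lambda\ln\ln n\Big\}.$$
*In particular, if $H\ge\sqrt n$, then $\ln(1/\delta_{\mathcal C})=\Theta(\sqrt{n\lambda}+\lambda)$.*

The lower bound also applies to smaller classes, such as tree metrics.

## 4 Lower Bounds

In a complete bipartite graph, points on opposite sides are half as far apart as points on the same side. A metric of negative type can barely express this difference, an obstruction familiar from Deza and Maehara (1990). We use the dynamics to feed the error made on one copy of the graph into the next copy. The errors then multiply, while the numbers of states only add.

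### 4.1 A Layered MDP

Fix $k\ge2$ and $L\ge1$. The MDP $M_{k,L}$ has levels $0,\dots,L$ and $2kL+2$ states. For $j\ge1$, level $j$ consists of the states $(j,\sigma,i)$ with *side* $\sigma\in\{0,1\}$ and index $i\in\{1,\dots,k\}$. These states have reward 0. Level 0 consists of two absorbing states, with rewards 0 and 1. For every $i$, we let $(0,\sigma,i)$ denote the one with reward $\sigma$.

At a level $j\ge1$ the actions behave as follows.

- **stay** leaves every state in place.
- **move**$(i_0,i_1)$ sends $(j,\sigma,i)$ to $(j,\sigma,i_\sigma)$.
- **test**$(\sigma,i,i_0,i_1)$ has two targets, $x=(j-1,0,i_0)$ and $y=(j-1,1,i_1)$. It sends $(j,\sigma,i)$ to $y$, and the other states on side $\sigma$ to $x$. It sends each state on the opposite side to $x$ or $y$ with equal probability.

A *cross pair* consists of two states on opposite sides of the same level.

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $\beta=\gamma(1-1/k)$. The following hold in $M_{k,L}$.*

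1. *Every cross pair at level $j$ has $d_{fix}=(\gamma/2)^j$. Hence that level has diameter at most $2^{1-j}$.*
2. *Every certificate of negative type is at least $\beta^j$ on some cross pair at level $j$.*
3. *Every certificate of negative type is at least $\gamma\beta^L$ on every pair of distinct states.*

*Proof.* The action stay shows that the rewarding state is at distance 1 from every other state. This gives the first two items for $j=0$.

For the first item, consider a cross pair at level $j\ge1$. Any test sends one of its states to a single target, and the other to the uniform distribution on both targets. By induction, every test therefore contributes exactly $\frac\gamma2(\gamma/2)^{j-1}$ to the maximum defining $F(d_{fix})$. Every other action contributes at most $\gamma$ times the largest cross distance at level $j$. Since $\gamma<1$, this largest distance is $(\gamma/2)^j$, and all cross pairs attain it. The diameter bound follows from the triangle inequality.

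Now let $e$ be a certificate of negative type, and let $m_j$ be its largest value on a cross pair at level $j$. Take two distinct states on the same side of level $j\ge1$. Some test sends them to a cross pair attaining $m_{j-1}$, so their distance under $e$ is at least $\gamma m_{j-1}$. Apply (1) with $c=1$ on one side of level $j$, $c=-1$ on the other side, and $c=0$ elsewhere. We obtain
$$2k(k-1)\,\gamma m_{j-1}\le 2k^2m_j .$$
Thus $m_j\ge\beta m_{j-1}$, which proves the second item.

For the third item, pairs on the same side have just been treated. A move sends any cross pair to one attaining $m_j$, so every cross pair has $e\ge\gamma m_j$.

Finally, take two states at different levels. At most $L$ tests steer one of them to the rewarding state with certainty, while the other cannot arrive there. To do this, steer the lower state, unless it is the absorbing state with reward 0, in which case steer the upper one. Hence $e\ge d_{fix}\ge\gamma^L$ on this pair. □

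### 4.2 Consequences

We first compare arbitrary certificates of negative type with the indicator.

**Corollary 4.2.** *Let $\eta\in(0,1)$, $k=\lceil2L/\eta\rceil$ and $H\ge4L/\eta$, so that $M_{k,L}$ has $n=\Theta(L^2/\eta)$ states. Every certificate $e$ of negative type satisfies*
$$e\ge(1-\eta)\,\mathbb I_{\not\sim}\qquad\text{and}\qquad F(e)\ge(1-\eta)\,d_\sim,$$
*and no two distinct states are bisimilar. Yet for every $\varepsilon\in(0,1/2]$ the states can be partitioned into $O(\sqrt{n/\eta}\,\ln(1/\varepsilon))$ blocks of $d_{fix}$-diameter at most $\varepsilon$.*

*Proof.* We have $\gamma\beta^L\ge1-(L+1)/H-L/k\ge1-\eta$, so item 3 gives the first inequality. The second follows because $F(\alpha e')\ge\alpha F(e')$ for every semimetric $e'$ and $\alpha\in[0,1]$. Item 3 applied to $\mathbb I_{\not\sim}$ shows that distinct states are not bisimilar. For the partition, merge each level $j\ge\log_2(2/\varepsilon)$ into one block and leave the other states as singletons. □

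Bourgain's theorem has no analogue for certificates, whatever the discount.

**Corollary 4.3.** *For every $\gamma\in(0,1)$ and $n=6L+2$, there is an MDP with $n$ states and 64 actions on which every certificate of negative type overestimates some positive distance $d_{fix}(s,t)$ by a factor of at least $(4/3)^{(n-2)/6}$.*

*Proof.* Compare items 1 and 2 of theorem 4.1 with $k=3$. □

*Proof of the lower bound in theorem 3.2.* Two absorbing states whose rewards differ by slightly more than $\varepsilon$ show that $\ln(1/\delta_{\mathcal C})\ge\lambda$. Put $h=\min(\sqrt{n/\lambda},H)$. It remains to prove $\ln(1/\delta_{\mathcal C})\ge h\lambda/16$, and we may assume $h>16$.

Take $k=\lceil h\rceil$ and $L=\lfloor h\lambda/3\rfloor$. Since $h\lambda>11$, we have $L\ge h\lambda/5$. Since $n\ge h^2\lambda>176$, the MDP $M_{k,L}$ has at most $\frac{17}{24}n+2\le n$ states. Moreover,
$$\beta^L\ge(1-1/h)^{2L}\ge\exp\Big(-\frac{2L}{h-1}\Big)>\varepsilon .$$
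By theorem 4.1, every certificate of negative type exceeds $\varepsilon$ on some pair with $d_{fix}\le2^{-L}$. Therefore $\ln(1/\delta_{\mathcal C})\ge L\ln2\ge h\lambda/16$. □

**Remark.** When $H\ge n$, three actions suffice for a lower bound of order $\sqrt{n\lambda}$. Keep only test$(0,1,1,1)$. Add one action that exchanges the sides and one that cyclically shifts the indices on side 0. Item 1 is unchanged. Any two distinct states on the same side reach any prescribed cross pair of the level below in at most $3k$ steps, so item 2 holds with $\beta=\gamma^{3k}(1-1/k)$. For $h=\sqrt{n/\lambda}>16$ and $k=\lceil h\rceil$, this is at least $1-6/h$. The argument above then applies with $L=\lfloor h\lambda/10\rfloor$.

## 5 Upper Bounds

### 5.1 Concave Transforms

A *transform* is a concave nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. It may be discontinuous at 0.

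**Lemma 5.1.** *If $\psi$ is a transform, then $\psi(d_{fix})$ is a certificate, and it vanishes exactly on bisimilar pairs.*

*Proof.* Concavity makes $\psi$ subadditive and gives $\psi(x)\ge x$. So $\psi(d_{fix})$ is a semimetric with the same zeros as $d_{fix}$. Fix $s,t,a$, and write $\Delta=|r_s^a-r_t^a|$ and $W=T_K(d_{fix})(P_s^a,P_t^a)$. Jensen's inequality, applied to an optimal coupling, gives $T_K(\psi(d_{fix}))(P_s^a,P_t^a)\le\psi(W)$. Finally,
$$(1-\gamma)\Delta+\gamma\psi(W)\le(1-\gamma)\psi(\Delta)+\gamma\psi(W)\le\psi\big((1-\gamma)\Delta+\gamma W\big)\le\psi(d_{fix}(s,t)).\qquad\square$$

The problem is now purely geometric. On a finite metric space $(X,d)$, define the matrices
$$K_R(s,t)=\max\{0,\,1-d(s,t)/R\},\qquad R>0 .$$
They need not be positive semidefinite. We will find a mixture of them that nearly is.

The first step says that, at most scales, $K_R$ is close on average to a mixture of equivalence relations. The *logarithmic measure* of a set of scales is its measure under $dR/R$.

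**Lemma 5.2.** *Let $p$ be a positive probability function on a finite metric space, and let $0<\tau<1$. For all $R$ outside a set of logarithmic measure at most $35/\tau$, there is a random partition into blocks of diameter at most $2R$ such that*
$$\sum_{s,t}p_sp_t\,|K_R(s,t)-U(s,t)|\le10\tau^2,$$
*where $U(s,t)$ is the probability that $s$ and $t$ share a block.*

*Proof.* See the first appendix. □

The error is quadratic in $\tau$, although only about $1/\tau$ scales are excluded. This is the source of the square root in theorem 3.2. Applying the lemma repeatedly gives an exponentially small bound.

**Lemma 5.3.** *Let $X$ have at most $n$ points, let $q\ge1$ be an integer, and put $R_{min}=\exp(-7200(\sqrt{nq}+q))$. For all vectors $(c_s)_{s\in X}$ in a Euclidean space there is $R\in[R_{min},1]$ with*
$$\sum_{s,t}\langle c_s,c_t\rangle K_R(s,t)\ge-4^{-q}\sum_s\|c_s\|^2 .$$

*Proof.* See the second appendix. □

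**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $(X,d)$ be a metric space with at most $n$ points and diameter at most 1. Let $\varepsilon\in(0,1/2]$ and $\lambda=\ln(1/\varepsilon)$. Then there is a transform $\psi$ such that $\psi(d)$ is Euclidean and*
$$\psi(x)\le\varepsilon\qquad\text{for all }x\le\exp\big(-C(\sqrt{n\lambda}+\lambda)\big).$$

*Proof.* Take $q=\lceil\log_2(2/\varepsilon)\rceil=O(\lambda)$. Let $\mathcal K$ be the convex hull of the $K_R$ with $R\in[R_{min},1]$. Let $\mathcal Z$ be the set of positive semidefinite matrices of trace 1. Both sets are compact and convex. Every member of $\mathcal Z$ is a Gram matrix, so lemma 5.3 and the minimax theorem give
$$\max_{K\in\mathcal K}\min_{Z\in\mathcal Z}\operatorname{tr}(KZ)=\min_{Z\in\mathcal Z}\max_{K\in\mathcal K}\operatorname{tr}(KZ)\ge-4^{-q}.$$
Thus $K+4^{-q}I$ is positive semidefinite for some finite convex combination $K=\sum_j\mu_jK_{R_j}$. Define
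$$g(x)=\frac{\sum_j\mu_j\min(x/R_j,1)+4^{-q}\,\mathbb I_{[x>0]}}{1+4^{-q}} .$$
Both $g$ and $\psi=\sqrt g$ are transforms.

The matrix with entries $1-g(d(s,t))$ equals $(K+4^{-q}I)/(1+4^{-q})$. It is therefore the Gram matrix of unit vectors $\xi_s$. We get $\|\xi_s-\xi_t\|^2=2g(d(s,t))$, so $\psi(d)$ is Euclidean.

If $x\le4^{-q}R_{min}$, then $g(x)\le2\cdot4^{-q}\le\varepsilon^2$. □

Apply theorem 5.4 to $d_{fix}$ on the bisimulation classes, and then apply lemma 5.1. This proves the bound $C(\sqrt{n\lambda}+\lambda)$ in theorem 3.2, for every discount. By the same route, the lower bound of section 4 shows that theorem 5.4 is optimal up to the value of $C$.

### 5.2 Short Horizons

When the horizon is short, the discount can absorb some distortion. We use two classical facts. For every $n$-point semimetric $d$ there is a Euclidean $u$ with $d\le u\le Dd$, where $3\le D=O(\ln n)$ (Bourgain, 1985). If $u$ is Euclidean and $0<\theta\le1$, then $u^\theta$ is Euclidean (Schoenberg, 1938).

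**Lemma 5.5.** *Choose $u$ as above for $d=d_{fix}$, and put $\theta=\ln(1/\gamma)/(2\ln(D/\gamma))$. Then $e=3u^\theta$ is a Euclidean certificate.*

*Proof.* We have $\theta\le\frac12\min(1,\ln(1/\gamma))\le1/H$, so $H^\theta\le3/2$. Fix $s,t,a$, write $d$ for $d_{fix}(s,t)$, and let $\Delta$ and $W$ be as in lemma 5.1. Then $\Delta\le\min(1,Hd)\le\frac32d^\theta$ and $W\le d/\gamma$. By Jensen's inequality, action $a$ contributes to $F(e)(s,t)$ at most
$$(1-\gamma)\Delta+3\gamma(DW)^\theta\le3d^\theta\Big(\frac{1-\gamma}2+\sqrt\gamma\Big)\le3d^\theta\le e(s,t).\qquad\square$$

Here $e\le3(Dd_{fix})^\theta$ and $1/\theta\le2+2H\ln D$. It follows that
$$\ln(1/\delta_{\mathcal C})\le\ln D+\frac{\ln(3/\varepsilon)}\theta=O(H\lambda\ln\ln n).$$
This completes the proof of theorem 3.2.

## 6 Illustration

The constants in our upper bound are large, but the lower bound is visible at moderate sizes. Take $k=100$, $L=10$ and $\gamma=0.999$, which gives 2002 states. The following figures come directly from theorem 4.1.

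Under $d_{fix}$, the 200 states of the top level lie within $0.002$ of one another. Merging whole levels leaves 609 blocks at tolerance $1/8$, and 211 blocks at tolerance $1/2$.

Under any certificate of negative type, all distinct states are at distance at least $0.999^{11}\cdot0.99^{10}>0.89$. No two states can be merged at any tolerance up to $0.89$.

Further applications of $F$ help only slowly, because the action stay gives $F^t(e)\ge\gamma^te$. After 100 applications, all distances between distinct states still exceed $0.8$.

## 7 Conclusion

In the worst case, and for long horizons, the coarseness of the indicator behind the total variation metric is shared by every certificate of negative type. For horizons of at least $\sqrt n$ and a fixed tolerance $\varepsilon\le1/2$, the Euclidean, $\ell_1$ and negative type classes all have resolution $\exp(-\Theta(\sqrt n))$. The obstruction lies in requiring the simple metric itself to satisfy the bisimulation inequality. It does not apply to an embedding of $d_{fix}$ that is made after $d_{fix}$ has been computed.

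Several questions remain. For horizons below $\sqrt n$, our bounds on the exponent can differ by a factor of order $\ln\ln n$. Our certificates depend on $\varepsilon$, and we do not know whether a single one can be optimal at all tolerances. They are also built from $d_{fix}$, so they show what is attainable without providing a faster algorithm.

## Appendix: Proof of Lemma 5.2

Two ingredients are borrowed. The hubs below form a density net, as in Chan, Dinitz and Gupta (2006). The points far from the hubs are partitioned by min-hashing their balls (Broder, 1997; Calinescu et al., 2001), and the error is charged to inconsistent triples, as in correlation clustering (Ailon et al., 2008). Throughout, $B(s,r)$ is a closed ball.

**Hubs.** Let $\varrho(s)$ be the least $r\ge0$ with $p(B(s,r))>\tau$. Scan the points in order of increasing $\varrho$. Declare $s$ a *hub* if $B(s,\varrho(s))$ is disjoint from the corresponding balls of all earlier hubs. The set $Y$ of hubs satisfies
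$$|Y|<1/\tau,\qquad d(s,Y)\le2\varrho(s)\quad\text{for all }s. \tag{2}$$

**Transfers.** We move mass in a sequence of transfers, each with a weight $w$ and a length $b$. First, every point $s$ transfers its mass $p_s$ to a nearest hub. Every hub then receives an extra mass $\tau$, so the total mass is below 2. While two or more hubs remain, take a closest pair of remaining hubs, transfer all the mass of the lighter one to the other, and delete the lighter one. We call these last transfers *merges*. Their lengths are nondecreasing and their weights are at least $\tau$.

Fix $a>0$. In a merge of weight at least $a$, both hubs have mass at least $a$. By induction, a hub of mass $M$ has at most $\max(0,M/a-1)$ such merges in its history. Hence the $j$th largest merge weight is at most $2/j$. Summing over all transfers,
$$\sum\ln\Big(1+\frac w\tau\Big)\le\frac1\tau+\sum_{1\le j<1/\tau}\ln\frac4{j\tau}\le\frac{2+\ln4}\tau<\frac{3.4}\tau. \tag{3}$$

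**Excluded scales.** Define
$$f(R)=\sum_{\text{transfers with }b\le16R}w\sqrt{\frac b{16R}} .$$
Regard $\ln(1+f/\tau)$ as a function of $\ln R$. It is nonnegative and vanishes for small $R$. By (3), its upward jumps total less than $3.4/\tau$. Between jumps it decreases at rate $f/(2(\tau+f))$, which exceeds $1/10$ wherever $f>\tau/4$. So the set where $f>\tau/4$ has logarithmic measure at most $34/\tau$.

Call an ordered pair $(s,t)$ *local* if $d(s,t)<\varrho(s)$. The local pairs have total mass at most $\tau$ under $p\times p$. Define
$$G(R)=\sum_{(s,t)\text{ local},\ d(s,t)\le R}p_sp_t\,\frac{d(s,t)}R .$$
Then $\int_0^\infty G(R)\,dR/R\le\tau$, so the set where $G>\tau^2$ has logarithmic measure at most $1/\tau$.

Fix $R$ outside these two sets. Then
$$\sum_{b\le16R}w\sqrt{b/R}\le\tau,\qquad G(R)\le\tau^2. \tag{4}$$

**Near and far points.** Let $Y'$ be the set of hubs that remain after all merges of length at most $16R$. Its points are more than $16R$ apart. Merges have weight at least $\tau$, so by (4) these merges satisfy $\sum\sqrt{b/R}\le1$. Their total length is thus at most $R$, and every hub is within $R$ of $Y'$.

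Put $x_s=d(s,Y')/R$. If $x_s\le4$, the mass $p_s$ reaches $Y'$ through transfers of length at most $16R$. The triangle inequality, the subadditivity of the square root and (4) give
$$\sum_{s:\,x_s\le4}p_s\sqrt{x_s}\le\tau. \tag{5}$$

Call $s$ *near* if $x_s\le3$, and *far* otherwise. A far point has $d(s,Y)>2R$, so $\varrho(s)>R$ by (2). Thus $(s,t)$ is local whenever $s$ is far and $d(s,t)\le R$.

**The partition.** Draw $r$ uniformly from $[0,R]$, and make $B(y,r)$ a block for each $y\in Y'$. Make the remaining near points singletons.

Next, draw an infinite independent sample from $p$. Label each far point $s$ by the first sampled point that lies in $B_s=B(s,R/2)$, and group the far points by label. All blocks have diameter at most $2R$.

**Pairs containing a near point.** On the diagonal, $K_R=U=1$. Let $s\ne t$ with $s$ near. There are three cases.

- Suppose both points are within $3R$ of the same point of $Y'$. Then $U(s,t)=\max\{0,1-\max(x_s,x_t)\}$. Also, $d(s,t)/R$ differs from $\max(x_s,x_t)$ by at most $\min(x_s,x_t)$. So $|K_R-U|\le\sqrt{x_sx_t}$.
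- Suppose they are within $3R$ of different points of $Y'$. Then $K_R=U=0$.
- Suppose $t$ is far. Then $U=0$. If $K_R>0$, both $x_s$ and $x_t$ lie in $[2,4]$, so again $|K_R-U|\le\sqrt{x_sx_t}$.

By (5), all ordered pairs containing a near point contribute at most $\tau^2$ in total.

**Pairs of far points.** For these pairs, $U(s,t)=p(B_s\cap B_t)/p(B_s\cup B_t)$. Fix a far point $s$. Then
$$p(B_s)\sum_{t\text{ far}}p_t\,\big|\mathbb I_{[t\in B_s]}-U(s,t)\big|\le\sum_{t\in B_s}p_t\,p(B_s\triangle B_t)+\sum_{t\notin B_s}p_t\,p(B_s\cap B_t).$$
The right side is the mass of the ordered pairs $(t,z)$ of two kinds. In the first kind, both points lie in $B_s$ and $d(t,z)>R/2$. In the second, exactly one lies in $B_s$ and $d(t,z)\le R/2$.

In either kind, one point lies in $B_s$ and the other in the annulus $N_s=\{z:R/4<d(s,z)\le R\}$. So the right side is at most $2p(B_s)p(N_s)$.

Write $G_s=\sum_{t:\,d(s,t)\le R}p_t\,d(s,t)/R$. Then $p(N_s)\le4G_s$. Directly from the definition of $K_R$, we also have $\sum_tp_t|K_R(s,t)-\mathbb I_{[t\in B_s]}|\le G_s$. Therefore
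$$\sum_{s,t\text{ far}}p_sp_t\,|K_R(s,t)-U(s,t)|\le9\sum_{s\text{ far}}p_sG_s\le9G(R)\le9\tau^2 .$$
Adding the two contributions proves the lemma. □

## Appendix: Proof of Lemma 5.3

Set
$$m=\max(2,\lceil4n/q\rceil),\qquad\Gamma=\exp(600\sqrt m),\qquad\kappa=\tfrac1{24},\qquad\rho_i=\Gamma^{3i-6q}.$$
Then $\rho_{2q}=1$. Also $\rho_0\ge R_{min}$, because $q\sqrt m\le2(\sqrt{nq}+q)$.

We coarsen the space in rounds $i=0,\dots,2q-1$, starting from $X_0=X$ and $c^{(0)}=c$. Round $i$ chooses a subset $X_{i+1}\subseteq X_i$ and a map $\pi_i:X_i\to X_{i+1}$. This map will move each point by at most $\rho_{i+1}$, and each of its fibers will have at most $m$ points. The vector $c^{(i+1)}_y$ is the sum of the $c^{(i)}_x$ over the fiber of $y$. Write
$$E_i=\sum_{x\in X_i}\|c_x^{(i)}\|^2,\qquad Q_i(R)=\sum_{x,y\in X_i}\langle c^{(i)}_x,c^{(i)}_y\rangle K_R(x,y).$$
We must find $R$ with $Q_0(R)\ge-4^{-q}E_0$.

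A point of $X_i$ is *active* if another point of $X_i$ lies within $\rho_{i+1}/2$ of it. Round $i$ is *crowded* if more than $m$ points are active.

**Crowded rounds.** Choose a maximal family of disjoint pairs at distance at most $\rho_{i+1}$, and collapse each pair to one of its points. Then $E_{i+1}\le2E_i$.

By maximality, every unmatched active point has a matched point within $\rho_{i+1}/2$, and no two unmatched points share such a neighbor. So there are at most twice as many active points as matched points. The round therefore deletes more than $m/4\ge n/q$ points. It follows that fewer than $q$ rounds are crowded.

**Uncrowded rounds.** Apply lemma 5.2 to the active points with nonzero vectors, taking $p_x$ proportional to $\|c_x^{(i)}\|$ and $\tau=1/(16\sqrt m)$. Since $35/\tau<\ln\Gamma$, we obtain a scale $R_i\in[\Gamma\rho_i,\Gamma^2\rho_i]$ and a random partition. Extend this partition to $X_i$ by singletons. If there are no such points, use any $R_i$ in this interval and the partition into singletons.

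At an inactive point, the rows of $K_{R_i}$ and $U$ agree, because $R_i\le\rho_{i+1}/2$. Hence
$$Q_i(R_i)\ge\mathbb E\sum_{\text{blocks }B}\Big\|\sum_{x\in B}c_x^{(i)}\Big\|^2-10\tau^2\Big(\sum_{x\text{ active}}\|c_x^{(i)}\|\Big)^2 .$$
By Cauchy–Schwarz, the subtracted term is at most $10\tau^2mE_i\le\kappa E_i$.

Choose an outcome of the partition for which the sum over blocks is at most its expectation, and collapse each block to one of its points. The blocks have at most $m$ points and diameter at most $2R_i\le\rho_{i+1}$, as required. We obtain
$$Q_i(R_i)\ge E_{i+1}-\kappa E_i. \tag{6}$$

**The effect of earlier rounds.** Let round $i$ be uncrowded, and let $j<i$. The difference $Q_j(R_i)-Q_{j+1}(R_i)$ is the quadratic form, evaluated at $c^{(j)}$, of the symmetric matrix
$$K_{R_i}(x,y)-K_{R_i}(\pi_jx,\pi_jy),\qquad x,y\in X_j .$$
Its entries are at most $2\rho_{j+1}/R_i\le2\Gamma^{-(i-j)}$ in absolute value.

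If an entry is nonzero, the images of $x$ and $y$ in $X_i$ are within $R_i+4\rho_i\le\rho_{i+1}/2$ of each other. These images are then equal or both active. Each point of $X_i$ has at most $m^{i-j}$ preimages in $X_j$, so each row has at most $m^{i-j+1}$ nonzero entries.

The operator norm of a symmetric matrix is at most its largest absolute row sum. Since $\Gamma\ge2(m/\kappa)^2$, we get
$$|Q_j(R_i)-Q_{j+1}(R_i)|\le2m^{i-j+1}\Gamma^{-(i-j)}E_j\le\kappa^{i-j+1}E_j .$$
Put $\Phi_i=\sum_{j\le i}\kappa^{i-j}E_j$. Summing over $j<i$ and using (6),
$$Q_0(R_i)\ge E_{i+1}-\kappa\Phi_i. \tag{7}$$

**Decay.** If $Q_0(R_i)\ge0$ in some uncrowded round, we are done. Otherwise, (7) gives
$$\Phi_{i+1}=E_{i+1}+\kappa\Phi_i\le2\kappa\Phi_i=\Phi_i/12$$
in every uncrowded round. In a crowded round, $\Phi_{i+1}\le3\Phi_i$.

At least $q+1$ of the $2q$ rounds are uncrowded. Let $i$ be the $(q+1)$st of them. Then $\Phi_i\le12^{-q}3^qE_0=4^{-q}E_0$, and (7) yields $Q_0(R_i)\ge-4^{-q}E_0$. □

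## References

Ailon, N., Charikar, M., & Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55.

Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52.

Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

Calinescu, G., Karloff, H., & Rabani, Y. (2001). Approximation algorithms for the 0-extension problem. *SODA*.

Castro, P. S., Kastner, T., Panangaden, P., & Rowland, M. (2023). A kernel perspective on behavioural metrics for Markov decision processes. arXiv:2310.19804.

Chan, T.-H. H., Dinitz, M., & Gupta, A. (2006). Spanners with slack. *ESA*.

Deza, M., & Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.

Deza, M., & Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Transactions of the AMS*, 317.

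Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*. arXiv:1207.4114.

Gelada, C., Kumar, S., Buckman, J., Nachum, O., & Bellemare, M. G. (2019). DeepMDP: learning continuous latent space models for representation learning. *ICML*. arXiv:1906.02736.

Kondor, R., & Lafferty, J. (2002). Diffusion kernels on graphs and other discrete structures. *ICML*.

Linial, N., London, E., & Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the AMS*, 44.

Zhang, A., McAllister, R., Calandra, R., Gal, Y., & Levine, S. (2021). Learning invariant representations for reinforcement learning without reconstruction. *ICLR*.
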